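# Exactly Minimax Switchback Experiments When Carryover Is Observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switchback experiments are designed around an assumed upper bound on how long a treatment keeps affecting outcomes. On many platforms this duration varies across orders, is heavy-tailed, and is changed by the treatment, but its end is visible. We solve the minimax design problem in this setting, which contains the fixed-order model of Bojinov, Simchi-Levi and Zhao. The optimal design has no tuning parameter. It switches with probability $1/(2+x)$, where $x$ is the inverse-probability-weighted backlog of unfinished units, measured in periods of arrivals. Over $T$ periods, with outcomes bounded by $B$ per period, its worst-case variance is exactly $4B^2(2m+1)/T$, where $m$ is the *mean* carryover. No design does better, in finite samples among unbiased estimators and asymptotically among all estimators. Reacting to the backlog is necessary. The best schedule drawn in advance has risk of order $(m/T)^{4/5}$, and the best regular switchback has risk of order $(m/(T\log(T/m)))^{2/3}$. We also give an exact test and conservative confidence intervals.

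## 1. Introduction

Firms use switchback experiments when their customers cannot be randomized separately. The whole system alternates between treatment and control, and the main design question is how often to switch. Frequent switches contaminate outcomes, while rare switches leave few independent comparisons.

Bojinov, Simchi-Levi and Zhao (2023), henceforth BSZ, posed this question as a minimax problem with arbitrary bounded potential outcomes. They solved it for a known carryover order, the Horvitz–Thompson estimator, and *regular* designs, which flip independent coins at predetermined times. They also noted that a long carryover makes the variance prohibitive and that identifying the order is expensive. They set adaptive designs aside as requiring further assumptions, such as homogeneity over time.

In this paper, we address these three limitations together by using a fact that platforms record: which orders are still in progress. Each unit is exposed to the assignments in a window. The length of the window is unknown and may depend on the treatment, but we see when it ends. We find the minimax design among all sequential designs, without stationarity, mixing, or an outcome model.

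Later work on switchbacks has mostly kept a single time scale for the carryover. Hu and Wager (2022) and Jia, Kallus and Yu (2023) replace the order by a mixing time. Xiong, Chin and Taylor (2024) choose interval lengths from historical data, Zeng et al. (2026) rerandomize sequentially, and Liu and Zhong (2026) test the order. Hu (2026) optimizes random run lengths for a known order and reduces the worst-case risk of the regular design by at least 32%.

A second literature optimizes over designs and estimators when exposures are fixed in advance. Kandiros et al. (2024) introduced the graph of exposures that cannot be observed together. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) bound the resulting minimax risks. The latter obtain the exact value $4/n$ for unbiased estimation without interference, which corresponds to $m=0$ below. In our setting the graph is unknown, and only part of it is ever revealed.

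Our randomization step is the merging step of pivotal sampling (Deville and Tillé 1998, Srinivasan 2001), which is related to the reservoir method of Chao (1982). Our estimator uses the sequential weights of Robins (1986); see also Bojinov and Shephard (2019).

**Applications.** A delivery order is exposed to the dispatch algorithm until it is delivered. A subscriber on trial is exposed to the product until she converts or cancels. A patient is exposed to a ward's protocol until discharge. In each case a few units stay far longer than the rest, and the treatment may change who they are.

**Main Contributions.** First, we introduce the *backlog design* and prove that it is exactly minimax for a given mean carryover $m$. The same design is optimal for every $m$, and a single window may be as long as the experiment.

Second, we determine the cost of each restriction on the design.

| Designs allowed | Minimax risk divided by $B^2$ |
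|---|---|
| Regular | $\asymp\big(m/(T\log(T/m))\big)^{2/3}$ |
| Any schedule drawn in advance | $\asymp (m/T)^{4/5}$ |
| All designs | $(4+o(1))(2m+1)/T$ |

Adaptivity therefore improves the worst-case rate polynomially, even though outcomes may vary arbitrarily over time. Third, we provide design-based inference for the new design.

**Roadmap.** Section 2 gives the model. Section 3 presents the design and its optimality. Section 4 treats schedules drawn in advance, Section 5 treats inference, and Section 6 concludes. The proofs are in the E-Companion.

## 2. Notations, Assumptions, and Classes of Designs

### 2.1. Assignment Paths, Windows, and Potential Outcomes

Write $[T]=\{1,\dots,T\}$ and $\{s:t\}=\{s,\dots,t\}$. In period $t$ the system receives $W_t\in\{0,1\}$.

There are finitely many units. Unit $i$ has an entry period $s_i$ and a *stake* $b_i>0$. Both are known and are unaffected by the treatment. Let $B_t=\sum_{i:s_i=t}b_i$. We say that entry is *steady* if $B_t=B$ for every $t$.

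For each path $\mathbf w\in\{0,1\}^T$, unit $i$ has an exit period $e_i(\mathbf w)\in\{s_i:T\}$ and an outcome $Y_i(\mathbf w)$. The collection $\mathbb Y$ of these functions is an *instance*. It is fixed and unknown.

**Assumption 1 (Observed Windows).** If $\mathbf w'$ agrees with $\mathbf w$ on $\{s_i:e_i(\mathbf w)\}$, then $e_i(\mathbf w')=e_i(\mathbf w)$ and $Y_i(\mathbf w')=Y_i(\mathbf w)$. At the end of each period, the experimenter sees which units exit and their outcomes.

**Assumption 2 (Bounded Outcomes).** $|Y_i(\mathbf w)|\le b_i$ for all $i$ and $\mathbf w$.

**Example 1 (Fixed Order).** For each $t>m$, take one unit with stake $B$ and window $\{t-m:t\}$ under every path. This is the model of BSZ.

**Example 2 (Orders).** Let each period offer a fixed number of slots, each of which may become an order. An unused slot exits with outcome zero, so demand may respond to the treatment. If the market also remembers the last $m_0$ assignments, move each entry back by $m_0$ periods.

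### 2.2. Causal Effect and Mean Carryover

For $a\in\{0,1\}$, let $e_i(a)$ and $Y_i(a)$ be the values under the constant path $a$. Define
$$I_i(a)=\{s_i:e_i(a)\},\qquad m_i(a)=e_i(a)-s_i,\qquad z_i(a)=Y_i(a)/b_i .$$
The effect of permanent deployment and the mean carryover are
$$\tau=\frac1T\sum_i\big[Y_i(1)-Y_i(0)\big],\qquad \bar m=\frac{\sum_i b_i\,[m_i(1)+m_i(0)]}{2\sum_i b_i}.$$
Let $\mathcal Y(m)$ be the set of instances that satisfy both assumptions and have $\bar m\le m$.

Write $i\sim j$ if $I_i(1)\cap I_j(0)\neq\emptyset$. Pairs are ordered, and $i=j$ is included. The *overlap* of an instance is $\Omega=\sum_{i\sim j}b_ib_j$.

### 2.3. Evaluation of Experiments

A *procedure* consists of a design and an estimator. The design chooses $W_t$ from a random seed and everything observed before period $t$. The estimator $\widehat\tau$ is any function of the seed and the data. The risk is $\mathbb E(\widehat\tau-\tau)^2$, where only the seed is random.

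A design is *scheduled* if the path depends on the seed alone. A scheduled design is *regular* if it divides $[T]$ into fixed blocks of consecutive periods and assigns them by independent coins. The blocks may be unequal and the coins may be biased.

## 3. Design of Switchback Experiments under the Minimax Rule

### 3.1. The Backlog Design

Each unit carries a weight for each arm. In every period, an arm is chosen in proportion to the weighted stake that needs it.

**Definition 1 (Backlog Design).** Set $\omega_{i,0}(a)=1$. In period $t$, let
$$M_t(a)=\sum_{i:\,t\in I_i(a)}b_i\,\omega_{i,t-1}(a),\qquad \pi_t(a)=\frac{M_t(a)}{M_t(0)+M_t(1)},$$
and choose $W_t=a$ with probability $\pi_t(a)$. If both masses vanish, use a fair coin. For $t\in I_i(a)$, set
$$\omega_{i,t}(a)=\omega_{i,t-1}(a)\,\frac{\mathbf 1\{W_t=a\}}{\pi_t(a)},$$
with zero weights remaining zero. Leave the other weights unchanged. The estimator is
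$$\widehat\tau=\frac1T\sum_i\big[\omega_{i,T}(1)Y_i(1)-\omega_{i,T}(0)Y_i(0)\big].$$

The definition mentions counterfactual windows, but it uses only observed data. Suppose that a unit has received only arm $a$ since it entered. By Assumption 1, it is still present in period $t$ exactly when $t\in I_i(a)$. If it exits without receiving the other arm, it reveals $Y_i(a)$. A unit that receives the other arm before exiting has weight zero for $a$.

The *backlog* $A_t$ is the weighted stake of the units that entered during the current run, before $t$, and are still present. The current arm has mass $A_t+B_t$ and the other arm has mass $B_t$. Hence
$$\Pr(W_t\ne W_{t-1}\mid\text{past})=\frac{B_t}{A_t+2B_t}.\tag{1}$$

**Example 3.** Take Example 1 with $m=B=1$. After the first coin flip, $A_2=2$, so the design switches with probability $1/4$. While units keep entering, a switch changes the backlog from $A$ to $A+2$. Staying changes it to $(A+2)/(A+1)$.

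**Theorem 1 (Risk of the Backlog Design).** *Under Assumption 1, the estimator is unbiased and*
$$T^2\,\mathsf{Var}(\widehat\tau)\le\sum_{i\sim j}b_ib_j\big(z_i(1)+z_j(0)\big)^2.\tag{2}$$
*If Assumption 2 also holds, then $\mathsf{Var}(\widehat\tau)\le4\Omega/T^2$, with equality when $Y_i(1)=Y_i(0)=b_i$ for all $i$. Under steady entry,*
$$\frac{4\Omega}{T^2}=\frac{4B^2(2\bar m+1)}{T}.$$

The reason is that two overlapping windows compete only once, when the later one opens. At that moment the later weight equals one and the earlier weight has mean one.

**Example 4 (Example 1 Continued).** Let $m\ge1$, let $T/m\ge4$ be an integer, and normalize by $T-m$ as BSZ do. The worst-case risks of their optimal design and of the backlog design are, respectively,
$$\frac{16B^2m(T-2m)}{(T-m)^2}\qquad\text{and}\qquad\frac{4B^2[(2m+1)(T-m)-m(m+1)]}{(T-m)^2}.$$
The second is always smaller, and the ratio tends to $(2m+1)/(4m)$ as $T$ grows. At their setting $T=120$, $m=2$, $B=10$, the values are $26.7$ and $16.8$.

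**Example 5 (A Long Tail).** Suppose that 99% of the stake has carryover 1 and 1% has carryover 100. The design of BSZ needs order 100 and guarantees a risk of about $1600B^2/T$. The backlog design guarantees about $20B^2/T$, without knowing these numbers.

### 3.2. Optimality

**Theorem 2 (Exact Minimax Optimality).** *Let entry be steady, and let $2m+1$ be a positive integer.*

*(i) Suppose that $2m+1$ divides $T$. Among all procedures that are unbiased on $\mathcal Y(m)$,*
$$\min\ \sup_{\mathbb Y\in\mathcal Y(m)}\mathbb E(\widehat\tau-\tau)^2=\frac{4B^2(2m+1)}{T},$$
*and the backlog design attains the minimum.*

*(ii) Among all procedures, the minimax risk over $\mathcal Y(m)$ is $(4+o(1))B^2(2m+1)/T$ as $T/(2m+1)\to\infty$, uniformly in $m$.*

The competing procedures may know $m$, react to outcomes, and use nonlinear estimators. The hardest windows are those of batch processing, in which all units entering during a block of $2m+1$ periods exit at its end.

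The design is also close to optimal at every other pattern of windows.

**Proposition 1 (Every Pattern of Windows).** *Let entry be steady, and fix windows $I_i(a)$ of length at most $L$. Consider any procedure that is unbiased on all bounded instances with these windows; it may know the windows in advance. Its worst-case risk on those instances is at least that of the backlog design divided by $8\log_2(L+1)$.*

## 4. The Cost of Drawing the Schedule in Advance

One could keep a predetermined schedule and use the observed exits only in the analysis. The next theorem shows how much this loses. Let $\mathcal R_{\rm reg}$ and $\mathcal R_{\rm sch}$ be the minimax risks over $\mathcal Y(m)$ for regular and for scheduled designs. In both cases the procedure may know $m$, and the estimator is unrestricted.

**Theorem 3 (Minimax Rates without Adaptivity).** *There is an absolute constant $n_0$ such that, under steady entry, whenever $m\ge1$ and $n=T/m\ge n_0$,*
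$$\mathcal R_{\rm sch}\asymp B^2n^{-4/5},\qquad \mathcal R_{\rm reg}\asymp B^2(n\log n)^{-2/3}.$$
*The implied constants are absolute.*

A scheduled design must contain long runs, because a burst of long windows could come at any time. Those runs are costly when no burst comes, since they hide the other arm. The backlog design lengthens a run only when it sees unfinished units.

A regular design faces a further obstacle. Its coins are independent, so an occasional long run is possible only if runs shorter by a logarithmic factor are common.

## 5. Inference and Testing

Throughout this section we use the backlog design and Assumptions 1–2.

### 5.1. Exact Inference

Consider the sharp null that no $e_i(\mathbf w)$ or $Y_i(\mathbf w)$ depends on $\mathbf w$. Under this null the data determine the instance, so we can rerun the design independently. The observed and simulated estimates are then exchangeable, and the rank of $|\widehat\tau|$ gives a valid $p$-value.

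A confidence interval for $\tau$ is available at every sample size. Define the observable quantity
$$V=\frac43\sum_{t=1}^T\big[M_t(1-W_t)^2+2M_t(0)M_t(1)\big].$$

**Proposition 2 (Finite-Sample Interval).** *We have $\mathbb EV=4\Omega$. For fixed $\rho>0$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$|\widehat\tau-\tau|\le\frac1T\sqrt{(V+\rho)\log\frac{V+\rho}{\rho\alpha^2}}.$$

Under steady entry, $\rho=4B^2T$ is a choice that requires no knowledge of the carryover.

### 5.2. Asymptotic Inference

A second interval uses the actual size of the outcomes. Define
$$\sigma^2=2\sum_{i\sim j}b_ib_j\big[z_i(1)^2+z_j(0)^2\big],\qquad 
\widehat\sigma^2=2\sum_{i,a}b_i\,\omega_{i,T}(a)\,z_i(a)^2\sum_{t\in I_i(a)}M_t(1-a).$$
The statistic $\widehat\sigma^2$ is observable, and (2) gives $T^2\mathsf{Var}(\widehat\tau)\le\sigma^2\le4\Omega$.

**Theorem 4 (Conservative Asymptotic Interval).** *We have $\mathbb E\widehat\sigma^2=\sigma^2$. Consider a sequence of instances with steady entry, windows $I_i(a)$ of length at most $L$, and $B^3TL^2=o(\sigma^3)$. Then $\widehat\sigma/\sigma\to1$ in probability, and for every $x>0$,*
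$$\limsup\ \Pr\big(T|\widehat\tau-\tau|>x\widehat\sigma\big)\le4(1-\Phi(x)),$$
*where $\Phi$ is the standard normal distribution function.*

Thus $\widehat\tau\pm2.25\,\widehat\sigma/T$ has asymptotic coverage of at least 95%. When $\sigma^2$ is of order $B^2TL$, the condition is just $L=o(T)$.

## 6. Practical Implications, Limitations, and Concluding Remarks

A firm that can track its unfinished units does not need to choose a block length. It needs the relative stakes of the units, a running weighted backlog, and rule (1). The horizon can be planned from the mean duration through Theorem 1.

We note three limitations. First, exits must be seen as they occur, and each window must contain every assignment that affects the unit. Carryover through a hidden shared state still needs a known allowance, as in Example 2.

Second, exact optimality concerns a bound on the mean carryover. We do not claim it for the narrower class of Example 1. There, Lemma EC.5 with groups of $m+1$ consecutive units gives the lower bound $4B^2(m+1)/(T-m)$ for unbiased procedures, when $m+1$ divides $T-m$. The backlog design is within a factor of two of this bound.

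Third, Theorem 4 is a conservative tail bound. We have not proved an exact normal limit.

---

# E-Companion

Below, $C$ denotes an absolute constant that may change from line to line.

## EC.1. Theorems Used

**Lemma EC.1 (van Trees inequality; Gill and Levit 1995).** *Let $\theta$ have density $(2/h)\sin^2(\pi\theta/h)$ on $[0,h]$, where $0<h<1$. Given $\theta$, let $X_1,\dots,X_K$ be independent signs with mean $\theta$. Every estimator, possibly randomized, satisfies*
$$\mathbb E(\widehat\theta-\theta)^2\ge\Big(\frac K{1-h^2}+\frac{4\pi^2}{h^2}\Big)^{-1}.$$

**Lemma EC.2 (Delyon 2009).** *For real $x$, $\exp(x-x^2/6)\le1+x+x^2/3$.*

**Lemma EC.3 (von Bahr and Esseen 1965).** *Martingale differences $d_t$ satisfy $\mathbb E|\sum_td_t|^{3/2}\le2\sum_t\mathbb E|d_t|^{3/2}$.*

**Lemma EC.4 (Martingale invariance principle; Durrett and Resnick 1978).** *Suppose that in each row of a martingale difference array, the conditional variances sum to one and the third absolute moments sum to $o(1)$. Then the largest absolute partial sum converges in law to the maximum of the absolute value of a standard Brownian motion on $[0,1]$.*

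## EC.2. Proofs from Section 3

### EC.2.1. Proof of Theorem 1

Let $\mathcal F_t$ be generated by $W_1,\dots,W_t$. The masses $M_t(a)$ are $\mathcal F_{t-1}$-measurable. If $t\in I_i(a)$ and $\omega_{i,t-1}(a)>0$, then $\pi_t(a)>0$. Each weight is therefore a martingale with mean one. It follows that
$$S_t=\sum_i\big[\omega_{i,t}(1)Y_i(1)-\omega_{i,t}(0)Y_i(0)\big]$$
is a martingale with $S_0=T\tau$ and $S_T=T\widehat\tau$. This proves unbiasedness.

Let $\Delta_t=S_t-S_{t-1}$. If either mass vanishes, no weight changes and $\Delta_t=0$. Otherwise, let $\bar z_t(a)$ be the average of $z_i(a)$ over $\{i:t\in I_i(a)\}$ with weights $b_i\omega_{i,t-1}(a)$. The chosen arm absorbs the mass of the other arm, so
$$\Delta_t=\big(\bar z_t(1)+\bar z_t(0)\big)\times\begin{cases}M_t(0),&W_t=1,\\-M_t(1),&W_t=0.\end{cases}$$
Define
$$P_{ij,t}=b_ib_j\,\omega_{i,t-1}(1)\,\omega_{j,t-1}(0)\,\mathbf 1\{t\in I_i(1)\cap I_j(0)\}.$$
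These terms sum over $i,j$ to $M_t(0)M_t(1)$. By Jensen's inequality,
$$v_t:=\mathbb E[\Delta_t^2\mid\mathcal F_{t-1}]=M_t(0)M_t(1)\big(\bar z_t(1)+\bar z_t(0)\big)^2\le\sum_{i,j}P_{ij,t}\big(z_i(1)+z_j(0)\big)^2.\tag{EC.1}$$

Fix $i\sim j$ and a period $t$ in both windows. If $t>\max(s_i,s_j)$, both windows also contain $t-1$, so one of the two weights is zero. If $t=\max(s_i,s_j)$, one weight is identically one and the other has mean one. Hence
$$\sum_t\mathbb EP_{ij,t}=b_ib_j\mathbf 1\{i\sim j\}.\tag{EC.2}$$
Taking expectations in (EC.1) and summing gives (2). Under Assumption 2 each square is at most 4. When every $z_i(a)$ equals one, all the inequalities are equalities.

Finally, let entry be steady. The pairs with $s_j\in I_i(1)$ contribute $B\sum_ib_i(m_i(1)+1)$ to $\Omega$. The remaining pairs have $s_j<s_i\le e_j(0)$ and contribute $B\sum_jb_jm_j(0)$. Thus $\Omega=B^2T(2\bar m+1)$. ∎

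### EC.2.2. A Lower Bound for Sequential Procedures

Fix windows $I_i(a)$. For each $a$, let $G_1(a),\dots,G_K(a)$ be disjoint nonempty sets of units, with total stakes $\beta_k(a)$. Suppose that $i\sim j$ whenever $i\in G_k(1)$ and $j\in G_k(0)$.

Given signs $\xi_k(a)$, define a *grouped instance* as follows. If $w_{s_i}=a$, unit $i$ exits at $e_i(a)$. Its outcome is $b_i\xi_k(a)$ if $i\in G_k(a)$ and $\mathbf w\equiv a$ on $I_i(a)$, and zero otherwise. Both assumptions hold.

**Lemma EC.5.** *A procedure that is unbiased for every choice of signs has risk at least $4T^{-2}\sum_k\beta_k(1)\beta_k(0)$ for some choice.*

*Proof.* We may assume that all the risks are finite. Put $S=T\widehat\tau$. Say that $\xi_k(a)$ is *revealed* when a unit of $G_k(a)$ exits after receiving only arm $a$. Because the windows overlap, at most one of $\xi_k(1)$ and $\xi_k(0)$ is ever revealed. Let $\chi_k$ indicate that $\xi_k(1)$ is revealed.

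The assignments up to and including the first revelation in group $k$ do not depend on that group's signs. So $\chi_k$ is a function of the seed and the other groups' signs. Moreover, $S$ does not depend on $\xi_k(0)$ when $\chi_k=1$, or on $\xi_k(1)$ when $\chi_k=0$.

Fix the other groups' signs, and write $S(x,y)$ for the value of $S$ when $(\xi_k(1),\xi_k(0))=(x,y)$. For every seed,
$$S(1,1)-S(-1,1)=\chi_k\,[S(1,1)-S(-1,-1)],$$
$$S(1,1)-S(1,-1)=(1-\chi_k)\,[S(1,1)-S(-1,-1)].$$
By unbiasedness, the left sides have means $2\beta_k(1)$ and $-2\beta_k(0)$.

Now set $\xi_k(1)=\xi_k(0)=\varepsilon_k$, where the $\varepsilon_k$ are independent uniform signs. The two identities give
$$\mathbb E[S\varepsilon_k\chi_k]=\beta_k(1),\qquad \mathbb E[S\varepsilon_k(1-\chi_k)]=-\beta_k(0).$$
In particular, $p_k=\mathbb E\chi_k$ lies in $(0,1)$. Put $\varphi_k=\varepsilon_k(\chi_k-p_k)$. We have $\mathbb E[\varepsilon_j\varphi_k]=0$ for every $j$, including $j=k$, and $\tau$ is linear in the signs. Therefore
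$$\mathbb E[(S-T\tau)\varphi_k]=(1-p_k)\beta_k(1)+p_k\beta_k(0),\qquad \mathbb E\varphi_k^2=p_k(1-p_k).$$

The $\varphi_k$ are orthogonal. To see this, take $j\ne k$, and fix the seed and all signs except $\varepsilon_j,\varepsilon_k$. The assignments up to the first revelation in either group do not depend on these two signs. Hence at least one indicator, say $\chi_j$, depends on neither. Then $\varphi_j(\chi_k-p_k)$ does not depend on $\varepsilon_k$, and averaging $\varphi_j\varphi_k$ over $\varepsilon_k$ gives zero.

Bessel's inequality and $(x+y)^2\ge4xy$ now yield
$$\mathbb E(S-T\tau)^2\ge\sum_k\frac{[(1-p_k)\beta_k(1)+p_k\beta_k(0)]^2}{p_k(1-p_k)}\ge4\sum_k\beta_k(1)\beta_k(0).\qquad∎$$

### EC.2.3. Proof of Theorem 2

Theorem 1 gives both upper bounds. For the lower bounds, let $\ell=2m+1$ and take $K=\lfloor T/\ell\rfloor$ consecutive blocks of length $\ell$. Let $G_k(1)=G_k(0)$ consist of the units entering in block $k$, and let them all exit at its end. Any remaining units exit on entry with outcome zero. Then $\bar m\le(\ell-1)/2=m$ and $\beta_k(a)=B\ell$.

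*(i)* Here $K\ell=T$, so Lemma EC.5 gives the bound $4KB^2\ell^2/T^2=4B^2\ell/T$.

*(ii)* Draw $\theta$ as in Lemma EC.1. Given $\theta$, draw the pairs $(\xi_k(1),\xi_k(0))$ independently. Each equals $(1,-1)$ with probability $\theta$, and equals $(1,1)$ or $(-1,-1)$ with probability $(1-\theta)/2$ each.

Let $X_k=\xi_k(1)$ if the last period of block $k$ is treated, and $X_k=-\xi_k(0)$ otherwise. That assignment is made before anything about the pair is revealed. Both $\xi_k(1)$ and $-\xi_k(0)$ have mean $\theta$. So, given $\theta$ and the seed, the $X_k$ are independent signs with mean $\theta$. The data are a function of the seed and the $X_k$.

We have $\tau=cN/K$, where $c=2BK\ell/T$ and $N$ counts the pairs equal to $(1,-1)$. Also $\mathbb E(N/K-\theta)^2\le h/K$. Apply Lemma EC.1 to $\widehat\tau/c$ and use the triangle inequality:
$$\sqrt{\mathbb E(\widehat\tau-\tau)^2}\ge\frac c{\sqrt K}\left[\Big(\frac1{1-h^2}+\frac{4\pi^2}{Kh^2}\Big)^{-1/2}-\sqrt h\right].$$
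With $h=K^{-1/3}$, the bracket tends to one. Finally, $c^2/K=(4B^2\ell/T)(K\ell/T)$, and $K\ell/T\to1$. ∎

### EC.2.4. Proof of Proposition 1

For $h\ge0$, put a window in class $h$ if its length lies in $\{2^{h+1}-1:2^{h+2}-2\}$. At most $\log_2(L+1)$ classes occur. Since $\Omega\le B\sum_{i,a}b_i|I_i(a)|$, there are an arm $a$ and a class $h$ whose set of units $\mathcal C$ satisfies
$$B\sum_{i\in\mathcal C}b_i|I_i(a)|\ge\frac{\Omega}{2\log_2(L+1)}.$$

Each of these windows contains an interval $J_k=\{k2^h+1:(k+1)2^h\}$. Assign each unit of $\mathcal C$ to one such interval. Let $G_k(a)$ be the units assigned to $J_k$, and let $G_k(1-a)$ be all the units entering during $J_k$. Discard each $k$ for which $G_k(a)$ is empty. The required overlaps hold, and
$$4\sum_k\beta_k(1)\beta_k(0)=2^{h+2}B\sum_{i\in\mathcal C}b_i\ge\frac{4\Omega}{8\log_2(L+1)}.$$
Lemma EC.5 and Theorem 1 complete the proof. ∎

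## EC.3. Proofs from Section 4

### EC.3.1. Two Constraints on Scheduled Designs

Let $\mathcal J_L$ consist of the first $\lfloor T/L\rfloor$ consecutive intervals of length $L$. The next lemma uses outcomes that are jointly unobserved, as do the lower bounds of Karwa and Airoldi (2026).

**Lemma EC.6.** *Let $R$ be the worst-case risk over $\mathcal Y(m)$ of a scheduled design with any estimator, under steady entry.*

*(a) For every positive integer $L$,*
$$R\ge(BL/T)^2\sum_{J\in\mathcal J_L}\Pr(W\text{ is constant on }J).$$

*(b) Let $\mathcal K\subset\mathcal J_L$ consist of $k$ intervals other than the first, with $2kL^2\le mT$. Then*
$$R\ge(BkL/T)^2\Big(1-\sum_{J\in\mathcal K}\Pr(W\equiv1\text{ on }J)\Big).$$

*Proof.* (a) Let every unit exit on entry. For $s_i\in J$, put $Y_i(a)=b_i\xi_J(a)$, with independent uniform signs $\xi_J(a)$. Set any remaining outcomes to zero. Each interval on which $W$ is constant leaves one sign unobserved. Each such sign adds $(BL/T)^2$ to the posterior variance of $\tau$.

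(b) For each $J\in\mathcal K$, let the units entering in the preceding interval exit at the end of $J$. Their outcomes are $\varepsilon b_i$ if their whole window is treated, and zero otherwise. Here $\varepsilon=\pm1$ is common to all units. The other units exit on entry with outcome zero.

Then $\bar m\le2kL^2/T\le m$ and $\tau=\varepsilon BkL/T$. If no $J\in\mathcal K$ is fully treated, both values of $\varepsilon$ give the same data. On that event, the two squared errors average to at least $(BkL/T)^2$. ∎

### EC.3.2. Proof of Theorem 3: Scheduled Designs

*Lower bound.* Put
$$L=\lceil mn^{2/5}\rceil,\qquad k=\lfloor mT/(2L^2)\rfloor\asymp n^{1/5},\qquad K=|\mathcal J_L|\asymp n^{3/5}.$$
For large $n$ we have $1\le k<K$. Let $F$ be the sum in Lemma EC.6(a). If $F>(K-1)/(2k)$, part (a) gives $R\gtrsim B^2n^{-6/5}n^{2/5}=B^2n^{-4/5}$.

Otherwise, among the intervals other than the first, choose the $k$ that are least likely to be constant. Their probabilities sum to at most $kF/(K-1)\le1/2$. Part (b) gives $R\ge\frac12(BkL/T)^2\asymp B^2n^{-4/5}$.

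*Upper bound.* Choose an integer $H$ with $2^H\asymp n^{2/5}$, and put $L_h=2^h\lceil m\rceil$ for $0\le h\le H$. For each integer $r\ge0$ with $rL_h<T$, create an auxiliary unit $u=(h,r)$. Give it stake $\beta_u=2^{h/2}$ and the fixed window
$$J_u=\{rL_h+1:(r+2)L_h\}\cap[T].$$
Run the backlog design on the auxiliary units. Their windows are known, so this design is scheduled.

Assign each real pair $(i,a)$ to $(h,r)$, where $h$ is the smallest level with $|I_i(a)|\le L_h$, and $rL_h<s_i\le(r+1)L_h$. Discard the pair if there is no such level. Let $x_u(a)$ be the sum of the $Y_i(a)$ assigned to $u$.

When $W\equiv a$ on $J_u$, we observe which pairs are assigned to $u$ and their outcomes. We can therefore use the estimator of Definition 1 with auxiliary outcomes $x_u(a)$. Inequality (2) does not require Assumption 2, and it gives
$$T^2\mathsf{Var}(\widehat\tau)\le2\sum_{u,a}x_u(a)^2\sum_{v:\,J_v\cap J_u\ne\emptyset}\frac{\beta_v}{\beta_u}.$$
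A window of level $h$ meets at most $2\cdot2^{h-g}+3$ windows of level $g$. The inner sum is thus at most
$$\sum_{g=0}^H\big(2\cdot2^{(h-g)/2}+3\cdot2^{(g-h)/2}\big)\le18\cdot2^{H/2}.$$

The stake assigned to $(u,a)$ is at most $BL_h$, so $x_u(a)^2$ is at most $BL_h$ times that stake. A pair assigned to level $h$ has $L_h\le2m+2m_i(a)$. Hence
$$\sum_{u,a}x_u(a)^2\le B\sum_{i,a}b_i\,[2m+2m_i(a)]\le8B^2Tm.$$
The discarded pairs have $m_i(a)\ge2^Hm$, so their total stake is at most $2BT2^{-H}$. Adding the variance and the squared bias, the risk is at most
$$288B^22^{H/2}/n+4B^24^{-H}\asymp B^2n^{-4/5}.\qquad∎$$

### EC.3.3. Proof of Theorem 3: Regular Designs

Put $\ell=\lceil mn^{1/3}(\log n)^{-2/3}\rceil$, so that $\ell/T\asymp(n\log n)^{-2/3}$.

*Lower bound.* Let $q=4\lceil\log_2n\rceil$ and $L=q\ell$. Then
$$k=\lfloor mT/(2L^2)\rfloor\asymp n^{1/3}(\log n)^{-2/3},\qquad K=|\mathcal J_L|\asymp n^{2/3}(\log n)^{-1/3}.$$
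For large $n$ we have $1\le k\le\min(K,n)/2$. Suppose that $k$ intervals of $\mathcal J_L$ other than the first are each fully treated with probability at most $1/n$. Then Lemma EC.6(b) gives
$$R\ge\tfrac12(BkL/T)^2\asymp B^2(n\log n)^{-2/3}.$$

Otherwise, at least $K/2$ intervals are fully treated with probability above $1/n$. Split such an interval $J$ into its $q$ pieces in $\mathcal J_\ell$. Call a piece *bad* if $W$ is constant on it with probability below $1/2$.

No bad piece lies inside one block of the design, so each block meets at most two bad pieces. By independence of the coins,
$$\prod_{J'\subset J\text{ bad}}\Pr(W\equiv1\text{ on }J')\ge\Pr(W\equiv1\text{ on }J)^2>n^{-2}.$$
Each factor is below $1/2$, so at most $2\log_2n\le q/2$ pieces are bad. Lemma EC.6(a), at length $\ell$, gives
$$R\ge(B\ell/T)^2Kq/8\asymp B^2\ell/T.$$

*Upper bound.* Use fair coins on blocks of length $\ell$, with the last block possibly shorter. Put $r_*=2+\lfloor\log_2(\ell/m)\rfloor\asymp\log n$. For $r\le r_*$, let
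$$Z_{a,r}=\sum_{i:\ I_i(a)\text{ meets exactly }r\text{ blocks}}2^r\,\mathbf 1\{W\equiv a\text{ on }I_i(a)\}\,Y_i(a).$$
This sum is observable, and it is unbiased for the sum of its $Y_i(a)$. Take $\widehat\tau=T^{-1}\sum_{r\le r_*}(Z_{1,r}-Z_{0,r})$.

Let $\mu_{a,r}$ be the total stake in $Z_{a,r}$, and group the terms by entry block. A group with stake $\mu\le B\ell$ has variance at most $2^r\mu^2$. Groups at least $r$ blocks apart are independent. Hence
$$\mathsf{Var}(Z_{a,r})\le2r\,2^rB\ell\,\mu_{a,r}.$$
For $r\le2$, this is at most $16B^2\ell T$. For $r\ge3$, each unit has $m_i(a)\ge(r-2)\ell\ge r\ell/3$. Then $\mu_{a,r}\le6BTm/(r\ell)$, and the variance is at most $12\cdot2^rB^2Tm$. Summing standard deviations and using $2^{r_*}\le4\ell/m$ gives $\mathsf{Var}(\widehat\tau)\le CB^2\ell/T$.

The omitted pairs have $m_i(a)\ge(r_*-1)\ell$. The absolute bias is therefore at most $2Bm/((r_*-1)\ell)\asymp B(n\log n)^{-1/3}$. ∎

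## EC.4. Proofs from Section 5

We keep the notation of Section EC.2.1. The total weight moved in period $t$ is
$$D_t=\sum_{i,a}b_i\,|\omega_{i,t}(a)-\omega_{i,t-1}(a)|=2M_t(1-W_t).$$
It satisfies
$$|\Delta_t|\le D_t,\qquad \mathbb E[D_t^2\mid\mathcal F_{t-1}]=4M_t(0)M_t(1).\tag{EC.3}$$

### EC.4.1. Proof of Proposition 2

By (EC.3), $V=\frac13\sum_t\big(D_t^2+2\,\mathbb E[D_t^2\mid\mathcal F_{t-1}]\big)$. So (EC.2) gives $\mathbb EV=4\Omega$. Lemma EC.2 gives, for every real $\lambda$,
$$\mathbb E\big[\exp(\lambda\Delta_t-\lambda^2\Delta_t^2/6)\mid\mathcal F_{t-1}\big]\le\exp(\lambda^2v_t/3).$$
Iterating and using (EC.3), we obtain
$$\mathbb E\exp\big(\lambda T(\widehat\tau-\tau)-\lambda^2V/2\big)\le1.$$
Following de la Peña, Klass and Lai (2004), integrate over $\lambda\sim\mathcal N(0,1/\rho)$:
$$\mathbb E\left[\sqrt{\frac\rho{V+\rho}}\,\exp\frac{T^2(\widehat\tau-\tau)^2}{2(V+\rho)}\right]\le1.$$
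Markov's inequality completes the proof. ∎

### EC.4.2. Proof of Theorem 4

Define
$$Q=2\sum_{t,i,j}P_{ij,t}\big[z_i(1)^2+z_j(0)^2\big]=2\sum_{i,a}b_iz_i(a)^2\sum_{t\in I_i(a)}\omega_{i,t-1}(a)M_t(1-a).$$
By (EC.1), $\sum_tv_t\le Q$. The martingale property of the weights and (EC.2) give $\mathbb E\widehat\sigma^2=\mathbb EQ=\sigma^2$. For the limit statements, rescale so that $B=1$.

*Step 1: Moments.* The backlog is
$$A_t=\sum_{i,a:\ s_i<t\le e_i(a)}b_i\omega_{i,t-1}(a),$$
so $\mathbb EA_t\le2(L-1)$. Only the preceding $L-1$ periods change these weights. Thus $A_t-\mathbb EA_t$ is a sum of fewer than $L$ martingale differences, bounded by the corresponding $D_u$. Since $\mathbb ED_u^2=4\,\mathbb E(1+A_u)\le8L$, we get $\mathbb EA_t^2\le12L^2$.

Let $X_t=L+\max\{A_u:u\ge1,\ t-L<u\le t\}$, which is $\mathcal F_{t-1}$-measurable. Because $A_{u+1}\le A_u+2$, we have $\mathbb EX_t^2\le CL^2$.

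Given the past, $D_t$ equals $2(1+A_t)$ with probability $1/(2+A_t)$ and equals 2 otherwise. Hence $\mathbb E[D_t^p\mid\mathcal F_{t-1}]\le2^{p+1}X_t^{p-1}$ for $p\ge1$. In particular,
$$\mathbb ED_t^3\le CL^2,\qquad \mathbb E(X_tD_t)^{3/2}\le CL^2.\tag{EC.4}$$

*Step 2: Consistency of $\widehat\sigma$.* In the proof of (EC.2), each pair $i\sim j$ contributes in one period only, and one of its two weights is then identically one. So $Q$ is affine in the weights, with deterministic nonnegative coefficients. The coefficients of $\omega_{i,t}(a)$, summed over $t$, are at most $4b_iL$. Thus $Q-\sigma^2$ is a sum of martingale differences bounded by $4LD_t\le4X_tD_t$.

Next, $\widehat\sigma^2-Q$ is the sum over $t$ of the martingale differences
$$2\sum_{i,a:\ t\in I_i(a)}b_iz_i(a)^2\big[\omega_{i,t}(a)-\omega_{i,t-1}(a)\big]\sum_{u=s_i}^tM_u(1-a).$$
In a nonzero term, the arm has been $a$ throughout $\{s_i:t-1\}$. Then $M_u(1-a)=1$ for $s_i<u\le t$, and the inner sum is at most $L+A_{s_i}\le X_t$. These differences are therefore bounded by $2X_tD_t$.

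Lemma EC.3 and (EC.4) give
$$\mathbb E|Q-\sigma^2|^{3/2}+\mathbb E|\widehat\sigma^2-Q|^{3/2}\le CTL^2=o(\sigma^3).$$
Both $Q/\sigma^2$ and $\widehat\sigma^2/\sigma^2$ thus tend to one in probability.

*Step 3: The tail.* Fix $\epsilon>0$. Stop $S_t-S_0$ just before $\sum_{u\le t}v_u$ would exceed $(1+\epsilon)\sigma^2$. This is allowed because $v_t$ is predictable. By Step 2, the probability of stopping early tends to zero.

Append conditionally independent centered Gaussian increments of equal variance, so that the total conditional variance is exactly $(1+\epsilon)\sigma^2$. If their number tends to infinity, their third absolute moments sum to $o(\sigma^3)$. The same holds for the original increments, by (EC.3) and (EC.4).

Unless it was stopped early, $T(\widehat\tau-\tau)$ is one of the partial sums of this extended martingale. Lemma EC.4 and the reflection principle give
$$\limsup\ \Pr\big(T|\widehat\tau-\tau|>x\sigma\big)\le4\big(1-\Phi(x/\sqrt{1+\epsilon})\big).$$
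Let $\epsilon\downarrow0$, and use Step 2 to replace $\sigma$ by $\widehat\sigma$. ∎
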